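# On the Sample Complexity of Escaping the Local Minima of the Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-behaved population risk can have an empirical risk full of spurious local minima. We ask how many extra samples these minima cost a polynomial-time algorithm when the individual losses are arbitrary, possibly discontinuous, and can only be evaluated. In dimension $d$, uniform convergence gives efficient algorithms that use about $d^3$ samples, while exhaustive search uses about $d$.

For bounded losses with a smooth population risk, we remove this gap in the dimension. A polynomial-time algorithm finds a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\epsilon^{1/3}$ from $\tilde O(d/\epsilon^3)$ samples, which is optimal among all estimators up to logarithms. The algorithm learns the shape of its smoothing distribution from the noise.

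For losses that only have finite variance, we prove an unconditional gap: the sample complexity of polynomial-query algorithms is $\tilde\Theta(d^2)$. If the population risk is convex and Lipschitz, we determine it in every parameter. It is $\tilde\Theta(\min\{d^2/\epsilon^2,d/\epsilon^4\})$, whereas $\tilde O(d/\epsilon^2)$ samples suffice with unlimited computation.

## 1 Introduction

Averaging over data can turn a badly behaved loss $L(x;z)$ into a well-behaved population risk $F(x)=\mathbb E_z L(x;z)$. The zero-one loss is the standard example. Its population risk is often smooth, although every empirical risk is piecewise constant. A learner would like to use the geometry of $F$, but can only evaluate the sampled losses.

Jin, Liu, Ge and Jordan (2018) studied this problem through the uniform error $\nu$ between the empirical and population risks. They showed that polynomially many evaluations find an $\epsilon$-approximate local minimum of $F$ when $\nu\lesssim\epsilon^{3/2}/d$, and that this tolerance is optimal up to logarithms. Exhaustive search tolerates $\nu\approx\epsilon^{3/2}$. Since $n$ samples give $\nu\approx\sqrt{d/n}$, the two thresholds correspond to $d^3/\epsilon^3$ and $d/\epsilon^3$ samples. Convex population risks show the same discrepancy, $d^3/\epsilon^2$ against $d/\epsilon^2$ (Belloni et al., 2015; Risteski and Li, 2016).

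The lower bounds behind these thresholds concern one adversarially perturbed function. Sampling error is unbiased, and a learner can inspect each sample separately. Two statistical questions therefore remain: **(1) Can an efficient algorithm find a local minimum of the population risk from as few samples as exhaustive search? (2) When it cannot, what is the price of efficiency?**

We show that the answers depend on the tails of the loss. For bounded losses, a number of samples linear in $d$ suffices in polynomial time, and the gradient attains its minimax rate. For losses with finite variance, efficiency costs a factor of $d$, up to logarithms, with no complexity-theoretic assumption.

| Goal | Noise | Unlimited computation | Efficient, by uniform convergence | Efficient, this paper |
|---|---|---|---|---|
| Gradient $\le\epsilon$, curvature $\ge-\epsilon^{1/3}$ | bounded | $d/\epsilon^3$ | $d^3/\epsilon^3$ | $\tilde\Theta(d/\epsilon^3)$ |
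| Local minimum, fixed accuracy | bounded | $d$ | $d^3$ | $\tilde\Theta(d)$ |
| Local minimum, fixed accuracy | finite variance | $d$ | $d^3$ | $\tilde\Theta(d^2)$ |
| $\epsilon$-minimizer of a convex risk | finite variance | $d/\epsilon^2$ | $\min\{d^3/\epsilon^2,d^2/\epsilon^4\}$ | $\tilde\Theta(\min\{d^2/\epsilon^2,d/\epsilon^4\})$ |

Two questions stay open. For the stricter curvature tolerance $\sqrt\epsilon$, our bounds are optimal in $d$ but not known to be optimal jointly in $d$ and $\epsilon$. For convex risks with bounded noise, our upper bound applies but we have no matching lower bound.

### 1.1 Related Work

Zhang et al. (2017) and Jin et al. (2018) treat smooth nonconvex functions under uniform error. Belloni et al. (2015), Singer and Vondrák (2015) and Risteski and Li (2016) treat convex ones. For smooth losses, the empirical landscape inherits the population landscape (Mei et al., 2018). This can fail for nonsmooth losses (Wang et al., 2026).

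Zeroth-order methods achieve linear dependence on $d$ when each sampled loss is Lipschitz (Duchi et al., 2015), an assumption we do not make. With one noisy value per sample, order $d^2$ samples are needed even for quadratics (Shamir, 2013). In that model, general convex functions can be minimized with $\tilde O(d^3/\epsilon^2)$ samples (Lattimore and György, 2023; Fokkema et al., 2024). See Rajaraman and Han (2026) for recent lower bounds.

We borrow several tools:

- Our estimates use spherical and ellipsoidal smoothing (Flaxman et al., 2005; Abernethy et al., 2008) with orthogonal directions (Choromanski et al., 2018).
- We choose the ellipsoids by matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). To our knowledge, its use to make the noise of derivative estimates isotropic is new.
- Our convex algorithm adapts the Gaussian online Newton method of Lattimore and György (2023).
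- Our query lower bounds simplify the hidden-direction constructions of Risteski and Li (2016), Jin et al. (2018) and Bubeck et al. (2019). We combine them with Bernoulli noise, as used by Arjevani et al. (2023).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. A tilde hides powers of logarithms of the problem parameters. Running time counts real arithmetic and standard matrix operations.

**Access to the data.** The loss $L:\mathbb R^d\times\mathcal Z\to\mathbb R$ is measurable, and $z_1,\dots,z_n$ are i.i.d. A *query* $(x,i)$ returns $L(x;z_i)$. Queries may be adaptive and samples may be reused. The noise of a sample is the function $N_z=L(\cdot\,;z)-F$.

**Definition 1.** A point $x$ is an $(\epsilon,\gamma)$-*second-order stationary point* (SOSP) of $F$ if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\gamma$. When the Hessian is $\rho$-Lipschitz, an $\epsilon$-SOSP is the case $\gamma=\sqrt{\rho\epsilon}$.

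We use an efficient version of the mean estimator of Lugosi and Mendelson (2019).

**Theorem 2 (Hopkins, 2020).** Let $\beta\le1/2$. From $n\ge C\log(1/\beta)$ i.i.d. vectors with unknown covariance $\Gamma$, a polynomial-time algorithm estimates the mean, with probability at least $1-\beta$, to Euclidean error
$$C\sqrt{\big(\operatorname{tr}\Gamma+\|\Gamma\|\log(1/\beta)\big)/n}.$$

## 3 Main Results

We consider two classes of population risks and two classes of noise.

**Assumption S (smooth).** $F$ has $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and $F(0)-\inf F\le\Delta$.

**Assumption C (convex).** $F$ is convex and $G$-Lipschitz on $\mathbb R^d$, and has a minimizer $x^\star$ with $\|x^\star\|\le D$.

**Assumption B (bounded noise).** $|N_z(x)|\le\sigma$ for all $x,z$.

**Assumption V (finite variance).** $\mathbb E N_z(x)^2\le\sigma^2$ for all $x$.

Assumption B implies V. It covers any bounded loss plus any deterministic regularizer.

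### 3.1 Optimal algorithm for bounded noise

Let $T_1=1+\ell\Delta/\epsilon^2$ and $T_2=1+\rho^2\Delta/\gamma^3$. Our algorithm takes gradient steps and negative-curvature steps. Before each estimate, it spends $\tilde O(d)$ fresh samples on a subroutine, Design, that selects the smoothing distribution. The gradient is always estimated from one reused pool of samples. Section 4.1 defines Design and the estimates.

> **Algorithm 1: Descent with balanced smoothing**
>
> Set $\epsilon_0=\epsilon/24$ and $x=0$, and draw a pool of samples. Repeat:
>
> 1. Run Design$(1,x)$ on fresh samples. Compute a gradient estimate $\hat g$ from the pool.
> 2. If $\|\hat g\|>3\epsilon_0/4$, move to $x-\frac{\epsilon_0}{2\ell}\hat g/\|\hat g\|$, round to a fine grid, and go to step 1.
> 3. Run Design$(2,x)$ on fresh samples. Compute a Hessian estimate $\hat H$, from a fresh batch if $T_2\le d$ and from a second reused pool otherwise.
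> 4. If $\lambda_{\min}(\hat H)\ge-3\gamma/4$, return $x$. Otherwise move a distance $\gamma/\rho$ along a bottom eigenvector of $\hat H$ and round to the grid.

**Theorem 3 (Upper bound).** Suppose Assumptions S and B hold and $\gamma\ge\sqrt{\rho\epsilon}$. With probability at least $1-\delta$, Algorithm 1 returns an $(\epsilon,\gamma)$-SOSP of $F$. It uses
$$n=\tilde O\left(\frac{d\sigma^2\rho}{\epsilon^3}+\frac{d\sigma^2\rho^4}{\gamma^6}\min\{d,T_2\}+d(T_1+T_2)\right)$$
samples, and its running time and number of queries are polynomial in $n$ and $d$.

For fixed $\ell,\rho,\Delta,\sigma$, the bound is $\tilde O(d/\epsilon^3)$ whenever $\gamma\ge\epsilon^{1/3}$. For an $\epsilon$-SOSP it is $\tilde O(\min\{d/\epsilon^{4.5},d^2/\epsilon^3\})$, which saves at least a factor of $d$ at every accuracy.

### 3.2 Information-theoretic guarantees

The first term of Theorem 3 is necessary regardless of computation.

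**Theorem 4 (Lower bound).** Let $d\ge C$ and $\epsilon\le c\min\{\ell^2/\rho,(\rho\Delta^2)^{1/3},(\rho\sigma^2)^{1/3}\}$. Any estimator that achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability $2/3$ under Assumptions S and B needs $n\ge cd\sigma^2\rho/\epsilon^3$. This holds even if it sees the entire sampled functions and $F$ is $\ell/4$-strongly convex.

Exhaustive search reaches this sample size with finite variance alone. The argument is standard, and we record it for comparison.

**Proposition 5.** Under Assumption V and with exponentially many queries, $\tilde O(d+d\sigma^2\rho/\epsilon^3)$ samples suffice to find an $\epsilon$-SOSP under Assumption S. Likewise, $\tilde O(d+d\sigma^2/\epsilon^2)$ samples suffice to find an $\epsilon$-minimizer under Assumption C.

### 3.3 A statistical–computational gap under finite variance

In the next two theorems, algorithms must succeed with probability $2/3$. The lower bounds apply to every randomized algorithm that makes at most $Q\ge2$ queries, provided $d\ge C\log Q$.

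**Theorem 6.** Suppose Assumptions S and V hold and $\epsilon\le c\min\{\ell^2/\rho,(\rho\Delta^2)^{1/3}\}$. Finding an $\epsilon$-SOSP requires
$$n\ge\frac{c\,d^2\sigma^2\rho}{\epsilon^3\log^2Q}.$$
A polynomial-time algorithm finds one from $\tilde O\big(T_2(d+d^2\sigma^2\rho/\epsilon^3)\big)$ samples, where $T_2=1+\Delta\sqrt{\rho/\epsilon^3}$.

### 3.4 Extension: Convex population risk

If $F$ is convex, every spurious local minimum comes from sampling. Here we obtain matching bounds in all parameters.

**Theorem 7.** Suppose Assumptions C and V hold and $\epsilon\le\min\{\sigma,GD/8\}$. Define
$$n_\star=\frac{d\sigma^2}{\epsilon^2}\cdot\min\left\{d,\frac{G^2D^2}{\epsilon^2}\right\}.$$
An algorithm with running time $\mathrm{poly}(d,\sigma/\epsilon,GD/\epsilon)$ finds $\hat x$ with $F(\hat x)-F(x^\star)\le\epsilon$ from $\tilde O(n_\star)$ samples. Every algorithm with at most $Q$ queries needs $cn_\star/\log^2Q$ samples.

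The first factor of $n_\star$ is the sample size of exhaustive search. Up to logarithms, the second is the classical first-order oracle complexity of convex optimization.

## 4 Overview of Analysis

### 4.1 Efficient algorithm for bounded noise

Finite differences of length $r$ along an orthonormal basis give a gradient estimate with total noise variance $d\sigma^2/r^2$. If this variance were spread evenly over all directions, a union bound over $e^{\tilde O(d)}$ possible iterates would cost only logarithms. However, it can all lie in one direction, and the union bound then costs a factor of $d$. Concentrated noise costs the same factor when estimating a Hessian in spectral norm.

Widening the smoothing distribution in a noisy direction reduces the variance there. A discontinuous loss may then place its noise in another direction. We treat this as a zero-sum game and solve it by online learning.

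Call a symmetric matrix $\Sigma$ a *shape* if $\operatorname{tr}\Sigma=1$ and $\Sigma\succeq I/(2d)$.

**Definition 8 (Probes).** Fix a point $x$, a radius $r$ and a shape $\Sigma$, and let $A=\Sigma^{1/2}$. Draw independent uniformly random orthonormal bases $(u_i)$ and $(u'_j)$. Put $y_i=r\sqrt d\,Au_i$ and $y'_j=r\sqrt d\,Au'_j$. For a function $\phi$, define
$$a_i=\tfrac12\big[\phi(x+y_i)-\phi(x-y_i)\big],\qquad a_{ij}=\tfrac14\sum_{s,s'=\pm1}ss'\,\phi(x+sy_i+s'y'_j),$$
$$Y_1(\phi)=\frac{A^{-1}}{r\sqrt d}\sum_ia_iu_i,\qquad Y_2(\phi)=\frac1{r^2d}A^{-1}\Big(\sum_{i,j}a_{ij}\frac{u_iu_j'^{\top}+u'_ju_i^\top}2\Big)A^{-1}.$$
The *probe* $\bar Y_k(\phi)$ is the average of $Y_k(\phi)$ over $M=9d^5$ independent draws of the bases.

Probes are linear in $\phi$. The averaging costs queries but no samples, and we have not optimized $M$. Let $\kappa_1=1/r$ and $\kappa_2=\sqrt{2d}/r^2$.

**Lemma 9 (Properties of probes).** Under Assumption S, the following hold for $k=1,2$ and every shape $\Sigma$.

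1. $\|\Sigma^{1/2}\bar Y_k(\phi)\|_F\le\kappa_k\sup|\phi|$. Under Assumption V, $\mathbb E\|\Sigma^{1/2}\bar Y_k(N_z)\|_F^2\le\kappa_k^2\sigma^2$.
2. $\|\mathbb E\bar Y_k(F)-\nabla^kF(x)\|\le2\rho r^{3-k}$.
3. $\|Y_k(F)-\nabla^kF(x)\|_F\le\sqrt M\rho r^{3-k}$ for every choice of bases.

By part 2, all shapes have small bias. By part 1, each shape controls the noise in the norm that it defines. A mixture of shapes can therefore control the noise in all directions at once.

> **Algorithm 2: Design$(k,x)$, with failure probability $\beta$**
>
> Set $S_0=0$ and $m=\lceil d\log(d/\beta)\rceil$. For $t=1,\dots,m$:
>
> 1. Let $W_t=e^{S_{t-1}/(2d)}/\operatorname{tr}e^{S_{t-1}/(2d)}$ and $\Sigma_t=\frac12(W_t+I/d)$.
> 2. Draw fresh samples $z,z'$. With shape $\Sigma_t$, compute $Z_t=\bar Y_k\big(L(\cdot\,;z)-L(\cdot\,;z')\big)/(2\sigma\kappa_k)$.
> 3. Set $S_t=S_{t-1}+Z_tZ_t^\top$.
>
> Return the list $(\Sigma_1,\dots,\Sigma_m)$.

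Write $\Gamma(\Sigma)=\mathbb E[\bar Y_k(N_z)\bar Y_k(N_z)^\top]$ for probes at $x$ with shape $\Sigma$. A list is *balanced at $x$* if
$$\frac1m\sum_{t=1}^m\Gamma(\Sigma_t)\preceq32\sigma^2\kappa_k^2I.$$

**Lemma 10 (Balancing).** Under Assumption B, Design$(k,x)$ returns a list balanced at $x$ with probability at least $1-\beta$.

Given a list and $n$ samples, we probe each sampled loss with a shape drawn uniformly from the list. We obtain $\hat g$ by applying Theorem 2 to first-order probes. We obtain $\hat H$ by averaging second-order probes.

**Lemma 11 (Estimates).** Suppose Assumptions S and B hold. Fix $x$ and a list balanced at $x$, both independent of the $n$ samples. Each of the following holds with probability at least $1-\beta$.

1. If $k=1$, $r=c\sqrt{\epsilon/\rho}$ and $n\ge C(d+\log(1/\beta))(1+\sigma^2\rho/\epsilon^3)$, then $\|\hat g-\nabla F(x)\|\le\epsilon_0/4$.
2. If $k=2$, $r=c\gamma/\rho$ and $n\ge Cd\log(4d/\beta)(1+\sigma^2\rho^4/\gamma^6)$, then $\|\hat H-\nabla^2F(x)\|\le\gamma/4$.

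In part 1, the terms $d$ and $\log(1/\beta)$ are added, so one pool serves every grid point at almost no extra cost. Design needs fresh data, but its sample size does not grow with $1/\epsilon$ except through logarithms. Proofs are in Appendix A.

### 4.2 Polynomial queries lower bounds

Suppose that a hidden direction changes $F$ by at most $\nu$ at typical points. With finite variance, a fraction $\nu^2/\sigma^2$ of the samples can carry this whole change. Until such a sample arrives, polynomially many queries reveal nothing about the direction. Appendix C builds instances with $\nu$ of order $(\log Q)/d$. Under bounded noise the informative fraction must be of order at least $\nu/\sigma$, which is consistent with Theorem 3.

### 4.3 Efficient algorithm for convex risks

The gradient and Hessian of a Gaussian smoothing are Hermite coefficients. By Bessel's inequality, one sampled loss gives all of them with total variance $O(\sigma^2)$ in the coordinates of the Gaussian. We use these estimates in $\tilde O(d^2)$ online Newton steps, each with $\tilde O(\sigma^2/\epsilon^2)$ samples. Appendix D gives a self-contained analysis.

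## 5 Applications

### 5.1 Minimax estimation for strict-saddle risks

**Corollary 12.** Fix $\ell,\rho,\Delta,\sigma$ and $\epsilon_*,\gamma_*,\alpha>0$, and let Assumptions S and B hold. Suppose every $(\epsilon_*,\gamma_*)$-SOSP $x$ lies within $\|\nabla F(x)\|/\alpha$ of a local minimizer. Once $n\ge\tilde\Omega(d)$, Algorithm 1 returns, with high probability, a point within $\tilde O((d/n)^{1/3})$ of a local minimizer. For $\alpha\le\ell/4$ and $d\ge C$, this rate is minimax optimal up to logarithms.

*Proof.* Apply Theorem 3 with $\gamma=\gamma_*$ and $\epsilon=\tilde\Theta((d/n)^{1/3})$. The instances of Theorem 4 satisfy the hypothesis, and for them $\|\nabla F(x)\|\le\ell\|x-x^\star\|$. ∎

### 5.2 The zero-one loss

Let $L(x;(s,a,y))=\mathbf 1\{y(s+\langle x,a\rangle)\le0\}+\frac\lambda2\|x\|^2$, with labels $y=\pm1$ and $0\le\lambda\le1$. Suppose that, given $(a,y)$, the feature $s$ has a density whose first two derivatives are $O(1)$. Suppose also that $\mathbb E|\langle u,a\rangle|^3=O(1)$ for all unit $u$.

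Differentiating the conditional distribution function gives $\ell,\rho=O(1)$, and we may take $\sigma=\Delta=1$. So an approximate local minimum of the regularized classification error can be found from $\tilde O(d)$ samples. Kernel methods tailored to this model exist (Horowitz, 1992). Algorithm 1 does not need to know the form of the classifier.

## A Efficient Algorithm for Bounded Noise

We use three facts about symmetric $d\times d$ matrices (see Tropp, 2012).

- *Golden–Thompson:* $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- *Lieb:* for fixed $H$ and random $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.
- *Bernstein:* for i.i.d. centered $X_i$ with $\|X_i\|\le b$ and $\|\mathbb EX_i^2\|\le s^2$,
$$\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{nt^2/2}{s^2+bt/3}\Big).$$

### A.1 Proof of Lemma 9

**Part 1.** Let $\bar a$ be the root mean square of the $a_i$ if $k=1$, and of the $a_{ij}$ if $k=2$. The vectors $u_i$ are orthonormal, and so are the matrices $u_iu_j'^\top$. Hence
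$$\|AY_1\|=\bar a/r,\qquad\|AY_2A\|_F\le\bar a/r^2.$$
Since $\|A^{-1}\|\le\sqrt{2d}$, both cases give
$$\|AY_k\|_F\le\kappa_k\bar a.\tag{1}$$
Each difference is a signed average of values of $\phi$. Thus $\bar a\le\sup|\phi|$, and $\mathbb E\bar a^2\le\sigma^2$ when $\phi=N_z$. By convexity, both bounds pass to $\bar Y_k$.

**Part 2.** Let $u$ be uniform on the unit sphere and $b$ uniform in the unit ball. The divergence theorem gives $\mathbb E[u\,h(u)]=\frac1d\mathbb E\nabla h(b)$. Applying it once for $k=1$ and twice for $k=2$ gives
$$\mathbb EY_1(F)=\mathbb E\nabla F(x+w),\qquad\mathbb EY_2(F)=\mathbb E\nabla^2F(x+w+w'),\tag{2}$$
where $w,w'$ are independent copies of $r\sqrt d\,Ab$. We have $\mathbb Ew=0$ and $\mathbb E\|w\|^2=r^2d/(d+2)\le r^2$. The two biases are therefore at most $\rho r^2/2$ and $\sqrt2\rho r$.

**Part 3.** Let $q$ be the second-order Taylor polynomial of $F$ at $x$. Its differences are $a_i=\langle\nabla F(x),y_i\rangle$ and $a_{ij}=y_i^\top\nabla^2F(x)y'_j$. So $Y_k(q)=\nabla^kF(x)$ exactly.

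All query points are within $2r\sqrt d$ of $x$, where $|F-q|\le\frac43\rho r^3d^{3/2}$. By (1),
$$\|Y_k(F-q)\|_F\le\sqrt{2d}\,\kappa_k\cdot\tfrac43\rho r^3d^{3/2}\le3d^{5/2}\rho r^{3-k}.\qquad∎$$

### A.2 Proof of Lemma 10

Put $\eta=1/(2d)$ and $X_t=Z_tZ_t^\top$. The function $L(\cdot\,;z)-L(\cdot\,;z')=N_z-N_{z'}$ is bounded by $2\sigma$, so Lemma 9 gives $\operatorname{tr}(\Sigma_tX_t)\le1$. By the definition of $\Sigma_t$,
$$\operatorname{tr}(W_tX_t)\le2,\qquad0\preceq\eta X_t\preceq I.$$

**The observed noise is balanced.** We have $e^{\eta X_t}\preceq I+2\eta X_t$. By Golden–Thompson,
$$\operatorname{tr}e^{\eta S_t}\le\big(1+2\eta\operatorname{tr}(W_tX_t)\big)\operatorname{tr}e^{\eta S_{t-1}}\le e^{4\eta}\operatorname{tr}e^{\eta S_{t-1}}.$$
Therefore $\|S_m\|\le4m+2d\log d$.

**The population noise is balanced.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ rounds, and let $\bar S_t=\sum_{i\le t}\mathbb E_{i-1}X_i$. Since $e^{-\eta X_t}\preceq I-\eta X_t/2$,
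$$\log\mathbb E_{t-1}e^{-\eta X_t}\preceq-\tfrac\eta2\mathbb E_{t-1}X_t.$$
By Lieb's inequality, $\operatorname{tr}\exp(\eta(\bar S_t/2-S_t))$ is a supermartingale with initial value $d$. By Markov's inequality, with probability at least $1-\beta$,
$$\|\bar S_m\|\le2\|S_m\|+4d\log(d/\beta)\le16m.$$

Given the shape and the bases, $\bar Y_k(N_z)$ and $\bar Y_k(N_{z'})$ are independent and centered. Hence $\mathbb E_{t-1}X_t=\Gamma(\Sigma_t)/(2\sigma^2\kappa_k^2)$, and the list is balanced. ∎

### A.3 Proof of Lemma 11

The probes are i.i.d. Each equals $\bar Y_k(F)+\bar Y_k(N_z)$, and the second term is centered given the shape and the bases.

**Gradient.** The mean of a probe is within $2\rho r^2$ of $\nabla F(x)$. Because the list is balanced, its covariance is at most $32\sigma^2r^{-2}I+\operatorname{Cov}(\bar Y_1(F))$. Parts 2 and 3 of Lemma 9 give
$$\operatorname{tr}\operatorname{Cov}(\bar Y_1(F))\le\mathbb E\|\bar Y_1(F)-\nabla F(x)\|^2\le5\rho^2r^4.$$
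Theorem 2 then bounds the error by
$$C\left(\rho r^2+\frac\sigma r\sqrt{\frac{d+\log(1/\beta)}n}\right).$$
This is at most $\epsilon_0/4$ for the stated $r$ and $n$.

**Hessian.** The noise terms are symmetric, with
$$\|\bar Y_2(N_z)\|\le2d\sigma/r^2,\qquad\|\mathbb E\bar Y_2(N_z)^2\|\le64d\sigma^2/r^4.$$
Since $n\ge d\log(4d/\beta)$, Bernstein's inequality bounds their average by $C\sigma r^{-2}\sqrt{d\log(4d/\beta)/n}$ with probability $1-\beta/2$.

For the terms $\bar Y_2(F)$, condition on the chosen shapes. Their average is an average of $nM$ independent matrices, each within $\sqrt M\rho r$ of $\nabla^2F(x)$ in Frobenius norm. Its expected Frobenius distance from its mean is at most $\rho r/\sqrt n$. By McDiarmid's inequality, with probability $1-\beta/2$ the distance is at most
$$\rho r\,\frac{1+\sqrt{2\log(2/\beta)}}{\sqrt n}\le3\rho r.$$
The mean is within $2\rho r$ of $\nabla^2F(x)$ in spectral norm. For the stated $r$ and $n$, the total error is at most $\gamma/4$. ∎

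### A.4 Proof of Theorem 3

**Descent.** Suppose first that all estimates are as accurate as in Lemma 11.

In step 2, the directional derivative along the move is at most $-\epsilon_0/2$. So $F$ decreases by at least $\epsilon_0^2/(8\ell)$ before rounding.

Step 3 is reached only if $\|\nabla F(x)\|\le\epsilon_0\le\gamma^2/(24\rho)$. If step 4 returns $x$, then $x$ is an $(\epsilon,\gamma)$-SOSP. Otherwise the unit eigenvector $v$ satisfies $v^\top\nabla^2F(x)v\le-\gamma/2$, and
$$F\big(x+\tfrac\gamma\rho v\big)-F(x)\le\frac{\gamma^3}{\rho^2}\Big(\frac1{24}-\frac14+\frac16\Big)=-\frac{\gamma^3}{24\rho^2}.$$

On $\{F\le F(0)\}$ we have $\|\nabla F\|\le\sqrt{2\ell\Delta}$. Rounding to $h\mathbb Z^d$ therefore raises $F$ by at most $h\sqrt{2\ell\Delta d}+\ell dh^2/2$. Choose an inverse-polynomial $h$ so that this is at most half of either decrease.

The algorithm then ends after $O(T_1)$ gradient steps and $O(T_2)$ Hessian estimates. We abort it if it exceeds these counts. In every run, it thus computes at most $J=O(T_1+T_2)$ estimates. Its iterates lie in a deterministic finite set $\mathcal X$ with $\log|\mathcal X|=\tilde O(d)$.

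**Accuracy.** Reserve an independent block of samples and random bits for each possible call to Design. Run each call with failure probability $\delta/(2J)$. The point at which a call is made is independent of its block. By Lemma 10, with probability $1-\delta/2$ every list actually used is balanced.

Now fix a call index and a point $x\in\mathcal X$. Consider the list that this call would produce at $x$, and the estimate that the pool would then give with new random bits. This list is independent of the pool. By Lemma 11 with $\beta=\delta/(2J|\mathcal X|)$, the probability that the list is balanced and the estimate is inaccurate is at most $\beta$.

For a fresh Hessian batch, apply Lemma 11 at the actual iterate with $\beta=\delta/(2J)$. A union bound shows that all estimates used are accurate with probability $1-\delta$.

**Sample count.**

- The calls to Design use $\tilde O(d(T_1+T_2))$ samples.
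- The gradient pool has size $\tilde O(d+d\sigma^2\rho/\epsilon^3)$.
- The Hessian estimates use $\tilde O\big(d(1+\sigma^2\rho^4/\gamma^6)\min\{d,T_2\}\big)$ samples in both cases of step 3.

Their sum is the stated bound. ∎

### A.5 The upper bound in Theorem 6

Run Algorithm 1 with $\gamma=\sqrt{\rho\epsilon}$, without Design, and with the single shape $I/d$. Apply Theorem 2 to both kinds of probes, treating symmetric matrices as vectors.

By Lemma 9, a probe has total variance at most $d\kappa_k^2\sigma^2+(\rho r^{3-k})^2$. For $n\ge C\log(1/\beta)$, the error is therefore at most
$$C\Big(\rho r^{3-k}+\kappa_k\sigma\sqrt{d\log(1/\beta)/n}\Big).$$
Take $r=c\sqrt{\epsilon/\rho}$. The gradient pool, with $\log(1/\beta)=\tilde O(d)$, needs $\tilde O(d+d^2\sigma^2\rho/\epsilon^3)$ samples. Each of the $O(T_2)$ Hessian estimates uses a fresh batch of $\tilde O(1+d^2\sigma^2\rho/\epsilon^3)$ samples. The descent argument is unchanged. ∎

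## B Information-theoretic Limits

### B.1 Proof of Theorem 4

For a unit vector $v$ and $0<a\le1$, let
$$\psi(y)=e^{-\|y\|^2/2}\,\frac{\sin(a\langle v,y\rangle)}a.$$
Then $|\psi|\le1$. Every derivative of order at most three along unit directions is bounded by a fixed polynomial in $\|y\|$ times $e^{-\|y\|^2/2}$. It is therefore bounded by an absolute constant $C_0$.

Set $r=2\sqrt{C_0\epsilon/\rho}$ and $a=8\epsilon r/\sigma$. The hypothesis on $\epsilon$ ensures $a\le1$. Let $z\sim\mathcal N(av,I)$ and
$$L(x;z)=\frac\sigma2\sin\langle z,x/r\rangle+\frac\ell4\|x\|^2,\qquad\text{so that}\qquad F(x)=4\epsilon r\,\psi(x/r)+\frac\ell4\|x\|^2.$$
The noise is bounded by $\sigma$ and the Hessian is $\rho$-Lipschitz. The hypothesis on $\epsilon$ also gives $4\epsilon C_0/r\le\ell/4$, $4\epsilon r\le\Delta$ and $\ell r\ge32\epsilon$. Thus Assumption S holds and $F$ is $\ell/4$-strongly convex.

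With $y=x/r$, we have $\nabla F(x)=4\epsilon(pv+qy)$, where
$$p=e^{-\|y\|^2/2}\cos(a\langle v,y\rangle),\qquad q=\frac{\ell r}{8\epsilon}-\psi(y)\ge3.$$
If $\|\nabla F(x)\|\le\epsilon$, then $\|y\|\le5/12$ and so $p\ge3/4$. It follows that $\|v+(q/p)y\|\le1/3$. The angle between $-x$ and $v$ is then less than $30^\circ$.

Draw $v$ uniformly from a set of $e^{cd}$ unit vectors with pairwise angles at least $60^\circ$. A successful estimator identifies $v$. The Kullback–Leibler divergence between any two of the sample distributions is at most $2na^2$. Fano's inequality gives $n\ge c'd/a^2$, which is the claim. ∎

### B.2 Proof of Proposition 5

On a ball of polynomial radius, $F$ has a polynomial Lipschitz constant. Apply median-of-means at each point of a fine grid, which has $e^{\tilde O(d)}$ points. With $\tilde O(d+d\sigma^2/\nu^2)$ samples, this determines $F$ to within $\nu$ on the whole ball. Under Assumption C, take $\nu=\epsilon/4$ and return the best grid point.

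Under Assumption S, take central differences of length $r$ along every direction $u$ in a $1/4$-net of the sphere. They give $\langle\nabla F,u\rangle$ to within $\rho r^2+\nu/r$, and $u^\top\nabla^2Fu$ to within $\rho r+4\nu/r^2$. Any vector and symmetric matrix consistent with these constraints have at most four times these errors. Take $r=c\sqrt{\epsilon/\rho}$ and $\nu=\rho r^3$, and run the descent of Appendix A.4. ∎

## C Constructing Hard Functions

Let $\theta=\sqrt{2\log(20(Q+1))/d}$. Since $d\ge C\log Q$, we have $\theta\le1/4$. For a unit vector $v$, define
$$\mathcal K_v=\{x:|\langle v,x\rangle|\le\theta\|x\|\}.$$

**Lemma 13 (Rare samples).** Let $F_0$ and $(F_v)$ be functions with $|F_v-F_0|\le\nu$ on $\mathcal K_v$. Suppose no point of $\mathcal K_v$ is a solution for $F_v$. If an algorithm with $Q$ queries solves every $F_v$ with probability $2/3$ under Assumption V, then $n\ge\sigma^2/(2\nu^2)$.

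*Proof.* Let $z$ be Bernoulli with mean $p=\nu^2/(\nu^2+\sigma^2)$. Define
$$L(x;z)=\begin{cases}F_0(x)+\frac zp\big(F_v(x)-F_0(x)\big),&x\in\mathcal K_v,\\ F_v(x),&x\notin\mathcal K_v.\end{cases}$$
Its mean is $F_v$, and its variance is at most $\nu^2(1-p)/p=\sigma^2$.

Draw $v$ uniformly from the sphere. Consider the run in which every query is answered by $F_0$. Its queries and output are independent of $v$. By concentration on the sphere, they all lie in $\mathcal K_v$ except with probability $2(Q+1)e^{-d\theta^2/2}=1/10$.

If they do, and all $z_i$ are zero, then the true run with the same random bits is identical and fails. Hence $2/3\le1/10+np$, which gives the claim. ∎

### C.1 The lower bound in Theorem 6

Let
$$\Phi_v(y)=\tfrac12\|y\|^2-\langle v,y\rangle^2e^{-\|y\|^2/2}.$$
Its second and third derivatives are bounded by an absolute constant $C_1$, and $\Phi_v(0)-\inf\Phi_v\le1$. On $\mathcal K_v$ it differs from $\frac12\|y\|^2$ by at most $\theta^2$, and
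$$\langle\nabla\Phi_v(y),y\rangle=\|y\|^2-\langle v,y\rangle^2e^{-\|y\|^2/2}(2-\|y\|^2)\ge\tfrac12\|y\|^2.$$
Also $\nabla^2\Phi_v(0)=I-2vv^\top$. So each $y\in\mathcal K_v$ falls into one of two cases:

- If $\|y\|\ge1/(2C_1)$, then $\|\nabla\Phi_v(y)\|\ge1/(4C_1)$.
- If $\|y\|<1/(2C_1)$, then $\lambda_{\min}(\nabla^2\Phi_v(y))\le-1/2$.

Put $r=4C_1\sqrt{\epsilon/\rho}$, $b=\rho r^3/C_1$ and $F_v(x)=b\,\Phi_v(x/r)$. The hypothesis on $\epsilon$ gives Assumption S. Every point of $\mathcal K_v$ has gradient norm at least $4\epsilon$ or a Hessian eigenvalue at most $-2\sqrt{\rho\epsilon}$. Apply Lemma 13 with $F_0(x)=\frac b2\|x/r\|^2$ and
$$\nu=b\theta^2=O\Big(\sqrt{\epsilon^3/\rho}\,\frac{\log Q}d\Big).\qquad∎$$

### C.2 The lower bound in Theorem 7

Rescale so that $G=1$ and $\epsilon=1/8$. Then $D\ge1$. Let $\lambda=\max\{\theta,1/(4D)\}\le1/4$, and define
$$h_v(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,v\rangle|\le\theta\},$$
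$$F_v(x)=\max\big\{h_v(x)-\tfrac12,\ -\lambda\langle v,x\rangle,\ -\tfrac14\big\},\qquad F_0(x)=\max\big\{\|x\|-\tfrac12,\ 0\big\}.$$
The function $F_v$ is convex and 1-Lipschitz. It attains its minimum $-1/4$ at $v/(4\lambda)$, which has norm at most $D$.

On $\mathcal K_v$ we have $h_v(x)=\|x\|$. There, $F_v=F_0$ when $\|x\|\ge1$, and $|F_v-F_0|\le\lambda\theta\le1/16$ when $\|x\|\le1$. Since $F_0\ge0$, no point of $\mathcal K_v$ is a $1/8$-minimizer. Lemma 13 gives
$$n\ge\frac{\sigma^2}{2\theta^2}\min\{\theta^{-2},16D^2\}.$$
Undoing the scaling proves the bound. ∎

## D Efficient Algorithm for a Convex Population Risk

The second term of the minimum in Theorem 7 is routine. Take the shape $I/d$ and $r=\epsilon/(6G)$. By (2), which also holds for Lipschitz $F$, the vector $Y_1(L(\cdot\,;z))$ is an unbiased gradient of a convex function lying between $F$ and $F+Gr$. Its second moment is at most $d(G^2+\sigma^2/r^2)$. Averaged projected SGD therefore has expected error at most
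$$Gr+D\sqrt{d(G^2+\sigma^2/r^2)/n}.$$
This is at most $\epsilon/3$ for $n=O(d\sigma^2G^2D^2/\epsilon^4)$, and Markov's inequality applies. It remains to prove the bound $\tilde O(d^2\sigma^2/\epsilon^2)$.

### D.1 Setup

Rescale so that $G=1$ and $\epsilon=6$. Then $\sigma,D\ge1$. Attach to each sample an independent shift $\zeta\sim\mathcal N(0,I/d)$, and use the loss $L(x+\zeta;z)$. Its variance is at most $\sigma^2+1$.

The function $f(x)=\mathbb EF(x+\zeta)-F(x^\star)$ is nonnegative, convex, smooth and 1-Lipschitz. It satisfies
$$f\ge F-F(x^\star),\qquad f(x^\star)\le1,\qquad\operatorname{tr}\nabla^2f(x)=d\,\mathbb E\langle\zeta,\nabla F(x+\zeta)\rangle\le d.$$

Let $\iota=\lceil C\log(2dD)\rceil$ for a large constant $C$, and set
$$R=40\iota^2d,\qquad\lambda=\frac1{\iota R},\qquad\alpha=\frac1{256\iota^2D^2},\qquad T=64\iota^2R^2.$$
A *state* is a pair $(\mu,P)$ with $\|\mu\|\le D$ and $P\succeq\alpha I$. For $\xi\sim\mathcal N(0,I)$, write $\phi(\xi)=f(\mu+P^{-1/2}\xi)$ and $w=P^{1/2}(x^\star-\mu)$. Define
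$$\bar\phi=\mathbb E\phi,\qquad g=\mathbb E[\xi\phi]=\mathbb E\nabla\phi,\qquad H=\mathbb E[(\xi\xi^\top-I)\phi]=\mathbb E\nabla^2\phi.$$
Pairs carry the norm $\|(g,H)\|=(\|g\|^2+\|H\|_F^2)^{1/2}$.

**Lemma 14.** In every state, $\|(g,H)\|\le\iota\bar\phi+1$. If $\|w\|\le R$, then also
$$\langle g,w\rangle+\lambda w^\top Hw-2\operatorname{tr}H\le2-\bar\phi.$$

*Proof.* Let $q=\langle a,\xi\rangle+\langle B,\xi\xi^\top-I\rangle$ with $\|(a,B)\|\le1$. It has subexponential tails with absolute constants. Let $h\ge0$ have $L^2$ norm at most $(100\iota dD)^2$. Splitting at $|q|=\iota$ and using Cauchy–Schwarz gives
$$|\mathbb Eqh|\le\iota\,\mathbb Eh+C\|h\|_{L^2}e^{-c\iota}\le\iota\,\mathbb Eh+1.\tag{3}$$

We apply (3) to three nonnegative functions: $\phi$, $\operatorname{tr}\nabla^2\phi$, and
$$b(\xi)=\phi(w)-\phi(\xi)-\langle\nabla\phi(\xi),w-\xi\rangle.$$
They satisfy the $L^2$ bound because $\|P^{-1/2}\|\le16\iota D$, $f$ is 1-Lipschitz, and $\operatorname{tr}\nabla^2f\le d$. The choice $h=\phi$ proves the first claim.

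Gaussian integration by parts gives
$$\mathbb Eb=f(x^\star)-\bar\phi-\langle g,w\rangle+\operatorname{tr}H,$$
$$\mathbb E[\xi b]=\mathbb E\nabla b=-Hw+\mathbb E[(\nabla^2\phi)\xi]=-Hw+\mathbb E[\xi\operatorname{tr}\nabla^2\phi].$$
By (3), $\|Hw\|\le\iota(\mathbb Eb+\operatorname{tr}H+1)$. The second claim follows from $\lambda w^\top Hw\le\|Hw\|/\iota$ and $f(x^\star)\le1$. ∎

### D.2 Estimates and updates

For one shifted loss $\tilde L$, average
$$(\xi,\ \xi\xi^\top-I)\,\big[\tilde L(\mu+P^{-1/2}\xi)-\tilde L(\mu)\big]$$
over $\mathrm{poly}(d,D)$ independent draws of $\xi$. This is unbiased for $(g,H)$, and enough draws make the Monte Carlo variance at most $\sigma^2$.

The remaining variance comes from the noise $N(\xi)$ of the sample at the point $\mu+P^{-1/2}\xi$. The polynomials $\xi_i$, $(\xi_i^2-1)/\sqrt2$ and $\xi_i\xi_j$ for $i<j$ are orthonormal. Bessel's inequality gives
$$\|\mathbb E_\xi[\xi N]\|^2+\tfrac12\|\mathbb E_\xi[(\xi\xi^\top-I)N]\|_F^2\le\mathbb E_\xi N^2.$$
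The right side has expectation at most $\sigma^2+1$. So $O(\sigma^2)$ fresh samples give an unbiased estimate $(\hat g,\hat H)$ with mean squared error at most $1/4$.

> **Algorithm 3: Gaussian Newton steps**
>
> Start from $\mu_0=0$ and $P_0=\alpha I$. For $t=0,\dots,T-1$:
>
> 1. Let $\hat s$ be the median of the norms of $O(\log T)$ independent estimates of $(g,H)$. Set $u=\hat s+\iota$ and $\eta=1/(8\iota u)$.
> 2. Draw one more estimate $(\hat g,\hat H)$, and set $K=2\eta\lambda\hat H$.
> 3. Set $P_{t+1}=P_t^{1/2}(I+K+K^2)P_t^{1/2}+\alpha I$.
> 4. Let $\mu_{t+1}$ be the projection of $\mu_t-\eta P_{t+1}^{-1}P_t^{1/2}\hat g$ onto $\{\|x\|\le D\}$ in the norm defined by $P_{t+1}$.
>
> Estimate each $F(\mu_t)$ to within 1 by median-of-means on fresh samples, and return the best point.

The algorithm uses $O(\sigma^2T\log T)=\tilde O(d^2\sigma^2)$ samples. Since $I+K+K^2\succeq\frac34I$, each $(\mu_t,P_t)$ is a state and $P_{t+1}\succeq\frac34P_t$.

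Call $\hat s$ *accurate* if it is within 1 of $\|(g,H)\|$. By Chebyshev's inequality and the median argument, all values of $\hat s$ are accurate with probability at least $19/20$.

### D.3 Proof of the upper bound in Theorem 7

Define
$$V_t=\|w_t\|^2,\qquad\Psi_t=V_t-\frac2\lambda\log\det(P_t/\alpha).$$
Let $\tau$ be the first $t$ at which $\bar\phi_t<4$, or $V_t>R^2$, or $\hat s$ is inaccurate, or $t=T$. We show that the first reason is the likely one.

**One step.** Fix $t<\tau$, and condition on the past and on $\hat s$. The projection does not increase the distance to $x^\star$, so
$$V_{t+1}\le V_t+w^\top Kw+R^2\|K\|_F^2+4\alpha D^2+2\eta\langle\hat g,w\rangle+\tfrac43\eta^2\|\hat g\|^2.$$
For every real $y$ we have $\log(1+y+y^2)\ge y-y^2$. Hence
$$\log\det P_{t+1}\ge\log\det P_t+\operatorname{tr}K-\|K\|_F^2.$$

Accuracy of $\hat s$ gives $\mathbb E\|(\hat g,\hat H)\|^2\le u^2$. Lemma 14 and $\bar\phi\ge4$ give $u\le2\iota\bar\phi$. Also $4\lambda^2(R^2+2/\lambda)\le2$. Combining these facts with the second part of Lemma 14,
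$$\begin{aligned}\mathbb E\Psi_{t+1}-\Psi_t&\le2\eta\big(\langle g,w\rangle+\lambda w^\top Hw-2\operatorname{tr}H\big)+2\eta^2u^2+4\alpha D^2\\&\le-\eta\bar\phi+\frac1{32\iota^2}+\frac1{64\iota^2}\ \le\ -\frac1{64\iota^2}\ =\ -\frac{R^2}T.\end{aligned}$$

**Growth of the determinant.** Under the same conditioning,
$$\mathbb E\|K\|_F^2\le\frac1{16\iota^4R^2}\le\frac1{2T},\qquad\mathbb E\operatorname{tr}(P_tK)=2\eta\lambda\,\mathbb E\operatorname{tr}\nabla^2f\le d.$$
Thus $\mathbb E\operatorname{tr}P_{t+1}\le(1+\frac1{2T})\operatorname{tr}P_t+2d$. Iterating for the stopped process gives $\mathbb E\operatorname{tr}P_\tau\le6Td$. By Jensen's inequality and the choice of $\iota$,
$$\mathbb E\log\det(P_\tau/\alpha)\le d\log(6T/\alpha)\le d\iota.$$

**Conclusion.** Since $\Psi_0\le1$, optional stopping gives
$$\mathbb E\Big[V_\tau+\frac{R^2\tau}T\Big]\le1+\frac{2d\iota}\lambda=1+\frac{R^2}{20}\le\frac{R^2}{10}.$$
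By Markov's inequality, the probability that $V_\tau>R^2$ or $\tau=T$ is at most $1/10$. So $\bar\phi_\tau<4$ with probability at least $17/20$. In that case, Jensen's inequality gives
$$F(\mu_\tau)-F(x^\star)\le f(\mu_\tau)\le\bar\phi_\tau<4.$$
The final selection loses at most 2, except with probability $1/20$. The output is therefore a 6-minimizer with probability at least $4/5$. Undoing the scaling gives an $\epsilon$-minimizer from $\tilde O(d^2\sigma^2/\epsilon^2)$ samples. ∎
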